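\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sfp}{\operatorname{sp}}

\begin{document}

\title{A Doubly Exponential Law for the Number of Hidden Units in Restricted Boltzmann Machines with Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian Restricted Boltzmann Machine (GRBM) is the basic energy model for real-valued data.
Its hidden units move the mean of the visible layer but leave the covariance fixed, and this has long been blamed for its poor likelihood.
We quantify the cost of this restriction on the simplest data with varying covariance: mixtures of $K$ centered spherical Gaussians in $\R^n$ with variances in $[1,2]$.
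For $K\le\log\log n$, the worst-case number of hidden units needed to come within one nat of the optimal log-likelihood is $n^{2^{\Theta(K)}}$.
With only $O(\log^2 n)$ components it is $\exp(n^{\Theta(1)})$.
We also determine the whole range in between, up to a constant factor in the top exponent.
The lower bounds allow a full covariance matrix and arbitrarily large weights.
They yield an exponential separation from machines with covariance units, with a log-likelihood gap of $n^{1-\delta}$ for any fixed $\delta>0$.
\end{abstract}

\section{Introduction}

A probabilistic model can fit badly because the optimizer fails, or because no good parameters exist.
For Restricted Boltzmann Machines (RBMs), much work has gone into the optimizer.
Stochastic spectral descent (SSD) was designed for Bernoulli inputs in \cite{carlson}, and Fan \cite{fan} carried it over to Gaussian inputs with a learned covariance matrix, assuming bounded weights.
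Fan remarks that the analysis does not readily extend to the third-order machine of \cite{ranzato}, whose hidden units also control the covariance.
So it matters whether a GRBM, given enough hidden units, can take the place of that machine.

Experience suggests that it cannot.
Covariance units were introduced because GRBMs model natural images poorly \cite{ranzato,bengio}, and deep belief networks built on a GRBM have been beaten in likelihood by simple Gaussian mixtures \cite{theis}.
However, the usual explanation, that a GRBM has only one conditional covariance, proves nothing about its marginal law.
The machine can choose a tiny covariance and build every wider Gaussian out of many hidden states.

We determine how many hidden units this takes for mixtures of centered spherical Gaussians.
The answer is polynomial in the dimension for each fixed number $K$ of components, but the degree of the polynomial grows exponentially with $K$.
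With $O(\log^2n)$ components the answer is exponential in a power of $n$, although $O(\log^2 n)$ covariance units are enough to produce such a hard target.

The reason is as follows.
After averaging over spheres, the log-density of a GRBM is essentially an analytic function of the squared radius, bounded by a polynomial in the number of units.
Each component of the mixture pins this function down on a short interval.
A few well-placed intervals then force it to be almost constant near another component, where it ought to have a peak.
An explicit polynomial construction shows that, up to constants in the top exponent, nothing worse can happen.

\subsubsection*{Related Works}

For Bernoulli inputs, a mixture of $K$ product distributions with disjoint supports needs only $K-1$ hidden units \cite{montufar}.
Our hard mixtures consist of product distributions with nearly disjoint supports, so the Gaussian analogue of this fact fails badly.
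The closest lower bound for RBMs is that of Martens et al.\ \cite{martens}.
It is exponential, concerns the inner product function on binary inputs, and requires a bound on the weights.
Approximation with Gaussian visible units is studied from the positive side in \cite{krause,gu}.
We know of no earlier superpolynomial lower bound for GRBMs on well-conditioned Gaussian mixtures.

For feedforward networks, Eldan and Shamir \cite{eldan} and Daniely \cite{daniely} separated one hidden layer from two in squared error, using targets with polynomially many oscillations.
The idea of a radial target comes from \cite{eldan}, and averages of ridge functions are used to represent radial polynomials in \cite{safran}.
Our targets have only $K$ peaks, and their hardness comes from where the peaks are placed.
The analytic tools are classical: comparison with a logarithmic potential \cite{ransford}, and one-sided approximation by Markov--Stieltjes polynomials \cite{freud}.
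The power of $\log^2n$ geometrically spread points recalls Newman's approximation of $|x|$ \cite{newman}.

\section{Preliminaries}

Logarithms are natural and $|\cdot|$ is the Euclidean norm.
The constants $c_0,c_1,\dots$ and those hidden in $O$, $\Omega$, $\Theta$ are positive and absolute.
The dimension $n$ always exceeds a sufficiently large absolute constant.

\subsection{RBM with Gaussian Input}

As in \cite{fan}, a GRBM with visible vector $v\in\R^n$ and hidden vector $h\in\{0,1\}^m$ has energy
\[
E_G(v,h)=-v^\top C^{-1}Wh+\tfrac12(v-b)^\top C^{-1}(v-b)-h^\top a ,
\]
where $C$ is any positive definite matrix and $W,a,b$ are unrestricted.
Its visible density $q\propto\sum_h e^{-E_G}$ is a mixture of Gaussians with covariance $C$.
Write $\sfp(y)=\log(1+e^y)$ and let $w_i$ be the columns of $C^{-1}W$. Then
\begin{equation}\label{eq:grbm}
\log q(v)=-\tfrac12v^\top C^{-1}v+\text{affine}(v)+\sum_{i=1}^m\sfp(w_i^\top v+a_i),
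\end{equation}
and every density of this form is a GRBM.
On data with density $p$, the expected negative log-likelihood of $q$ exceeds that of $p$ itself by $\KL(p\|q)$.
Whenever $\int q\le1$ we have $\E_p(\log(q/p))_+\le1$, and so
\begin{equation}\label{eq:l1}
\E_p|\log(p/q)|\le \E_p\log(p/q)+2 .
\end{equation}

\subsection{RBM with Covariance Units}

A \emph{covariance RBM} has energy
\[
E_{\rm cov}(v,h)=\tfrac12v^\top\Big(B_0+\sum_jh_jB_j\Big)v-h^\top a ,
\]
with nonnegative diagonal matrices $B_j$ and $B_0$ invertible.
Up to a rescaling of $v$, this is the model of \cite{ranzato} with identity filters and no mean units.

\subsection{Scale Mixtures}

Let $\gamma_s$ be the density of $\mathcal N(0,sI_n)$.
A \emph{scale mixture} is a finite mixture $p=\sum_j\alpha_j\gamma_{s_j}$ with $\alpha_j>0$ and $s_j\in[1,2]$.
Put
\[
X=|v|^2/\sqrt n,\qquad x_j=\sqrt n\,s_j,\qquad \ell_j(X)=\log\big(\alpha_j\gamma_{s_j}(v)\big).
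\]
The function $\ell_j$ is affine with slope $-\sqrt n/(2s_j)$.
Let $\mu_j$ be the law of $X$ under $\gamma_{s_j}$, which is a scaled $\chi^2_n$ law with mean $x_j$.
We use three facts.
\begin{itemize}
\item[(P1)] The density of $\mu_j$ is $O(1)$ everywhere and $\Omega(1)$ on $[x_j-1,x_j+1]$.
\item[(P2)] $\E_{\mu_j}e^{\theta(X-x_j)}\le e^{8\theta^2}$ for $|\theta|\le\sqrt n/8$. Hence $\E_{\mu_j}|X-x_j|^{2d}\le(9\sqrt d)^{2d}$ for $1\le d\le n$.
\item[(P3)] For all real $x$, with $\tau=\sqrt n(1/s_i-1/s_j)$,
\[
\ell_i(x)-\ell_j(x)-\log(\alpha_i/\alpha_j)\le\tfrac12|\tau||x-x_j|-\tfrac18\tau^2\le\tfrac12(x-x_j)^2 .
\]
\end{itemize}
Fact (P1) follows from Stirling's formula.
Fact (P2) is the usual $\chi^2$ bound, with $\theta=\pm\sqrt d/8$ for the moments.
Fact (P3) follows from $\log(1+y)\le y-y^2/4$ at $y=s_j/s_i-1\in[-\frac12,1]$.

\section{Hidden Units of Gaussian RBM}

Let $m^*(n,K,\epsilon)$ be the least $m$ such that every scale mixture $p$ with at most $K$ components has a GRBM $q$ with at most $m$ hidden units and $\KL(p\|q)\le\epsilon$.
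Fix a sufficiently small $c_0$. Throughout, $1\le K\le c_0\log^2n$ and
\[
A=\min\Big\{K,\ \log\frac{\log^2n}{K}\Big\},\qquad \Phi=\sqrt{KA}.
\]
Thus $1\le\sqrt K\le\Phi\le\sqrt{c_0\log(1/c_0)}\,\log n$.

\begin{thm}\label{thm:main}
For $n^{-1/4}\le\epsilon\le1$,
\[
n^{\,c_1\exp(c_1\Phi)}\ \le\ n+m^*(n,K,\epsilon)\ \le\ n^{\exp(c_2\Phi)/\epsilon^2}.
\]
\end{thm}

For $K\le\log\log n$ we have $\Phi=K$, which gives the doubly exponential law.
For $K=\lfloor c_0\log^2n\rfloor$ we have $\Phi=\Theta(\log n)$, so $m^*=\exp(n^{\Theta(1)})$.
We treat the two bounds in turn. The remaining proofs are in the appendices.

\subsection{Lower Bound of $m^*$}

The lower bound holds for general products of experts.
Say that $F:\R^n\to\R$ has \emph{rank} $\rho$ and \emph{size} $\Lambda\ge1$ if it is a finite sum
\[
F(v)=\sum_if_i(U_i^\top v),\qquad |f_i(t)|\le\Lambda_i(1+|t|^2),\qquad\sum_i\Lambda_i\le\Lambda,
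\]
where each $f_i$ is continuous and each $U_i\in\R^{n\times\rho}$ has orthonormal columns.
We need no assumption on the weights of a GRBM, because a moderate loss already bounds the size.

\begin{lem}\label{lem:size}
Let $p$ be a finite mixture of centered Gaussians with covariances between $I$ and $2I$.
If $q$ is a GRBM with $m$ hidden units and $\KL(p\|q)\le n$, then $\log q$ has rank $1$ and size $(n+m)^{O(1)}$.
\end{lem}

Averaging over spheres leaves a problem about one analytic function.

\begin{lem}\label{lem:analytic}
Let $q$ be a density such that $\log q$ has rank $\rho$ and size $\Lambda$, and suppose $\Lambda'=\Lambda n^{\rho+2}\le e^{n/10}$.
There is a function $\varphi$ on $(0,\infty)$ with the following properties.
\begin{itemize}
\item[(i)] $\int e^\varphi\le1$, and $\KL(p\|q)=\int p_X(\log p_X-\varphi)$ for every scale mixture $p$, where $p_X$ is the density of $X$ under $p$.
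\item[(ii)] On $[\sqrt n,2\sqrt n]$ we have $|\varphi-\psi_0|\le1$, where $\psi_0$ is analytic on the disc $|x-\frac32\sqrt n|\le\frac12\sqrt n$, is real for real $x$, and satisfies $|\psi_0|\le\Lambda'$.
\end{itemize}
\end{lem}

The next lemma measures the effect of a few short intervals.
For an integer $k\ge1$ and $r\ge40k$, let
\[
Z(r,k)=\Big\{e^r\Big(\frac12+\frac{i-1/2}{16k}\Big):\ i=1,\dots,8k\Big\}.
\]

\begin{lem}\label{lem:screen}
Let $u\ge0$ be continuous on the disc $|z|\le e^{r+r/k}$ and subharmonic inside it.
Suppose $u=0$ on the real interval $[z-\frac12,z+\frac12]$ for each $z\in Z(r,k)$.
Then $M(t)=\max_{|z|\le e^t}u(z)$ satisfies $M(r+r/k)\ge4M(r)$.
\end{lem}

We stack $S$ such sets. Put
\[
k=\big\lceil\sqrt{K/A}\,\big\rceil,\qquad S=\lfloor\Phi/32\rfloor,\qquad r_i=(1+1/k)^{i-S}\log(\sqrt n/4)\quad(0\le i\le S),
\]
and suppose $S\ge1$. Since $S/k\le A/32\le\frac14\log(\log^2n/K)$,
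\begin{equation}\label{eq:r0}
r_0\ge\tfrac13K^{1/4}\sqrt{\log n}\ge\tfrac13c_0^{-1/4}\sqrt K\ge40k .
\end{equation}
Let $Z=\{0\}\cup\bigcup_{i<S}Z(r_i,k)$, so that $|Z|=1+8kS\le1+K/2\le K$.
The hard mixture $p_0$ has one component of variance $\frac32+z/\sqrt n$ for each $z\in Z$.
The component $z=0$ has weight $\frac12$, and the others share the remaining weight equally.

\begin{thm}\label{thm:lower}
Let $p$ be a scale mixture with $p\ge p_0/2$, and let $q$ be a density such that $\log q$ has rank $\rho$ and size $\Lambda$.
If $\KL(p\|q)\le c_3K^{1/4}\sqrt{\log n}$, then
\[
\Lambda n^{\rho+2}\ge n^{2^S/6}.
\]
\end{thm}

Taking $p=p_0$ and using Lemma \ref{lem:size}, we get $(n+m^*)^{O(1)}\ge n^{2^S/6}$.
This is the lower bound of Theorem \ref{thm:main}.
When $S=0$, that bound is trivial for small $c_1$.

\subsection{Upper Bound of $m^*$}

The counterpart of Lemma \ref{lem:screen} is a polynomial that peaks at a given point and stays small on $K$ given intervals.

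\begin{lem}\label{lem:peak}
Let $x_1,\dots,x_K\in[\sqrt n,2\sqrt n]$ and $w\ge1$. Let $k_0\ge K$ be odd, and put $\eta=8we^{\sqrt K}/k_0$.
For each $t\in\R$ there is a real polynomial $R$ of degree at most $4k_0e^{3\Phi}$ such that $R(t)=1$ and
\[
|R(x)|\le\min\{1,\eta/|x-t|\}\qquad\text{on }\ \bigcup_j[x_j-w,x_j+w].
\]
\end{lem}

A classical result turns such polynomials into one-sided approximations.

\begin{lem}[Markov--Stieltjes; see {\cite[Chapter I]{freud}}]\label{lem:ms}
Let $\mu$ be a probability measure on $\R$ with infinite support and finite moments, and let
\[
\chi(t)=\min\Big\{\int R^2d\mu:\ \deg R\le d,\ R(t)=1\Big\}.
\]
For $t$ outside a finite set there are polynomials $P_t^-,P_t^+$ of degree at most $2d$, depending continuously on $t$, such that $P^-_t\le\mathbf 1_{(t,\infty)}\le P^+_t$ on $\R$ and $\int(P^+_t-P^-_t)\,d\mu=\chi(t)$.
\end{lem}

\begin{prop}\label{prop:minor}
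Let $p$ be a scale mixture with at most $K$ components, and let $n^{-1/4}\le\epsilon\le1$.
There are a positive integer $d\le\min\{n,e^{O(\Phi)}/\epsilon^2\}$ and a polynomial $P$ of degree at most $2d$ such that $P(X)\le\log p(v)$ for all $v$ and $\E_p[\log p-P(X)]\le\epsilon/3$.
\end{prop}

It remains to build this polynomial from hidden units, each of which enters (\ref{eq:grbm}) with coefficient exactly one.

\begin{lem}\label{lem:units}
Let $\Lambda\ge1$ and $0<\delta\le\frac12$, and let $f:\R\to\R$ have a $\Lambda$-Lipschitz derivative. Put $\lambda=(\Lambda/\delta)^6$.
There is a function
\[
\hat f(t)=-\tfrac12\lambda t^2+\text{\rm affine}(t)+\sum_{i=1}^{m}\sfp(\omega(t-\tau_i)),\qquad m\le4\lambda,
\]
such that $\hat f\le f$ on $\R$ and $\E(f-\hat f)(Y)=O(\delta)$ for every random variable $Y$ with $\E e^{|Y|}\le6$.
\end{lem}

\begin{thm}\label{thm:upper}
For $p,\epsilon,d$ as in Proposition \ref{prop:minor}, there is a GRBM $q$ with $n^{O(d)}$ hidden units and $\KL(p\|q)\le\epsilon$. Its covariance $C$ is a multiple of the identity.
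\end{thm}

This completes Theorem \ref{thm:main}.
In particular, the same law holds for scalar, diagonal and full covariance matrices.

\subsection{Revisiting Covariance Units}

A very small covariance RBM already satisfies the hypothesis of Theorem \ref{thm:lower}.

\begin{prop}\label{prop:cov}
There is a covariance RBM with fewer than $K$ hidden units whose visible density $p$ is a scale mixture with $p\ge p_0/2$.
\end{prop}

So imitating $K$ covariance units to within one nat can cost $n^{2^{\Omega(\Phi)}}$ ordinary units, once $\Phi$ exceeds an absolute constant.
On independent blocks of coordinates, the losses add up.

\begin{thm}\label{thm:blocks}
Let $n'$ divide $n$, with $n'\ge(\log n)^{1/c_4}$.
There is a covariance RBM on $\R^n$ with $O((n/n')\log^2n')$ hidden units and all conditional covariances between $I$ and $2I$, whose visible density $\bar p$ satisfies
\[
\KL(\bar p\,\|\,q)=\Omega\Big(\frac n{n'}\log n'\Big)
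\]
for every GRBM $q$ with at most $\exp((n')^{c_4})$ hidden units.
\end{thm}

With $n'=n$, this separates $O(\log^2n)$ covariance units from $\exp(n^{c_4})$ ordinary ones.
With $n'$ of order $n^\delta$, a GRBM with $\exp(n^{\Omega(\delta)})$ hidden units still loses $n^{1-\delta}$ nats per sample.

\subsubsection*{Discussion}

These lower bounds concern the best possible parameters.
They therefore apply to SSD, to stochastic gradient descent, and to any other way of training a GRBM, with any amount of data.
Theorem \ref{thm:lower} also shows that changing the activation function does not help, as long as the size stays below $\exp(n^{c})$ for a small constant $c$. Neither does letting each expert pool $n^c$ filters.

\section{Conclusion and Future Work}

We have determined how many hidden units a GRBM needs for a mixture of centered spherical Gaussians, up to a constant factor in the top exponent.
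It follows that covariance units cannot be replaced by ordinary hidden units at polynomial cost.
Two questions remain open here.
Our lower bounds are for the log-likelihood, and they do not give a bound in total variation.
Our upper bound uses rotational symmetry, so mixtures with general means and covariances may be more expensive still.

\begin{thebibliography}{99}
\bibitem{bengio} Y. Bengio, A. Courville, and P. Vincent. Representation learning: a review and new perspectives. \emph{IEEE TPAMI}, 2013.
\bibitem{carlson} D. Carlson, V. Cevher, and L. Carin. Stochastic spectral descent for restricted Boltzmann machines. \emph{AISTATS}, 2015.
\bibitem{daniely} A. Daniely. Depth separation for neural networks. \emph{COLT}, 2017.
\bibitem{eldan} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{fan} K. Fan. Unifying the stochastic spectral descent for restricted Boltzmann machines with Bernoulli or Gaussian inputs. arXiv:1703.09766, 2017.
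\bibitem{freud} G. Freud. \emph{Orthogonal Polynomials}. Pergamon Press, 1971.
\bibitem{gu} L. Gu, L. Yang, and F. Zhou. Approximation properties of Gaussian-binary restricted Boltzmann machines and Gaussian-binary deep belief networks. \emph{Neural Networks}, 2022.
\bibitem{krause} O. Krause, A. Fischer, T. Glasmachers, and C. Igel. Approximation properties of DBNs with binary hidden units and real-valued visible units. \emph{ICML}, 2013.
\bibitem{martens} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel. On the representational efficiency of restricted Boltzmann machines. \emph{NIPS}, 2013.
\bibitem{montufar} G. Mont\'ufar, J. Rauh, and N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. \emph{NIPS}, 2011.
\bibitem{newman} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 1964.
\bibitem{ransford} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
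\bibitem{ranzato} M. Ranzato and G. E. Hinton. Modeling pixel means and covariances using factorized third-order Boltzmann machines. \emph{CVPR}, 2010.
\bibitem{safran} I. Safran, R. Eldan, and O. Shamir. Depth separations in neural networks: what is actually being separated? \emph{COLT}, 2019.
\bibitem{theis} L. Theis, S. Gerwinn, F. Sinz, and M. Bethge. In all likelihood, deep belief is not enough. \emph{JMLR}, 2011.
\end{thebibliography}

\section{Appendices}

\subsection{Proofs for the Lower Bound}

\begin{proof}[Proof of Lemma \ref{lem:size}]
We have $-\frac n2\log(4\pi)-\frac12|v|^2\le\log p(v)\le0$, so (\ref{eq:l1}) gives $\E_p|\log q|=O(n)$.
Hence some component $\gamma$ of $p$ has $\E_\gamma|\log q|=O(n)$.

We first bound the largest eigenvalue $\lambda$ of $C^{-1}$. Let $u$ be a corresponding unit eigenvector.
The covariance of $\gamma$ dominates $uu^\top$, so under $\gamma$ we can write $v=y+tu$ with $t\sim\mathcal N(0,1)$ independent of $y$.
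Thus $\int_0^1|\log q(y+tu)|\,dt=O(n)$ for some $y$.
There is a subinterval of $[0,1]$ of length $\delta=1/(m+1)$ inside which no $w_i^\top(y+tu)+a_i$ changes sign.
Since $|\sfp(z)-z_+|\le1$, on this subinterval $\log q$ is within $m$ of $-\lambda t^2/2$ plus an affine function.
The $L^1$ distance from $\lambda t^2/2$ to the affine functions there is $\Omega(\lambda\delta^3)$.
Therefore $\lambda=O(n(m+1)^3)$.

Since $q$ is a mixture of Gaussians with covariance $C$, we have $\log q\le\frac n2\log\lambda\le n\lambda$.
So the convex function $G(v)=\log q(v)+\frac12v^\top C^{-1}v$ satisfies $G(v)\le\lambda(n+|v|^2)$.
By Markov's inequality under $\gamma$, some $v_0$ has $|v_0|^2\le8n$ and $G(v_0)\ge-O(n)$.
By convexity,
\[
|\nabla G(v_0)|\le\max_{|v-v_0|=1}G(v)-G(v_0)\le(n+m)^{O(1)} .
\]
It follows that
\[
G(v)-G(v_0)-\nabla G(v_0)^\top(v-v_0)\le(n+m)^{O(1)}(1+|v|^2).
\]
The left side equals $\sum_if_i(u_i^\top v)$, where $u_i=w_i/|w_i|$ and the $i$-th term is the $i$-th softplus minus its tangent plane at $v_0$. Units with $w_i=0$ contribute nothing.
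All terms are nonnegative, so taking $v=tu_i$ gives $0\le f_i(t)\le(n+m)^{O(1)}(1+t^2)$.
The rest of $\log q$ is the tangent plane of $G$ and the quadratic $-\frac12v^\top C^{-1}v$.
These give $n+1$ more terms of rank one, each of size $(n+m)^{O(1)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
Let $\bar F(x)$ be the mean of $\log q$ over the sphere $X=x$.
Let $J(x)=(\pi\sqrt n)^{n/2}x^{n/2-1}/\Gamma(n/2)$ be the derivative of the volume of $\{X\le x\}$, and put $\varphi=\bar F+\log J$.
Jensen's inequality on each sphere gives $\int e^\varphi\le\int q=1$.
Since $p$ is radial and $p_X=pJ$, the rest of (i) follows.

Write $f=\sum_if_i$ and $s=x/\sqrt n$. The projection formula for the uniform measure on a sphere gives
\[
\bar F(x)=\beta_{n,\rho}\,s^{-\rho/2}\int_{\R^\rho}f(t)\Big(1-\frac{|t|^2}{ns}\Big)_+^{(n-\rho-2)/2}dt,
\qquad \beta_{n,\rho}=\frac{\Gamma(n/2)}{(\pi n)^{\rho/2}\,\Gamma(\frac{n-\rho}2)}\le1 .
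\]
Moreover $\int_{|t|^2\le2n}|f|\le\Lambda(1+2n)(8n)^{\rho/2}\le\Lambda'/2$, and the hypothesis implies $\rho+2\le n/10$.
For $s\in[1,2]$, the region $|t|^2>n/2$ therefore contributes at most $\Lambda'(3/4)^{0.45n}\le1$ in absolute value.

Define $\psi_0$ in the same way as $\varphi$, but integrate only over $|t|^2\le n/2$.
For complex $s$ with $|s-\frac32|\le\frac12$ we have $|s|\ge1$ and $|1/s-\frac34|\le\frac14$.
So for $0\le\tau\le\frac12$, the number $1-\tau/s$ has positive real part and modulus at most one.
The truncated integral thus extends analytically to the disc, with modulus at most $\Lambda'/2$.
The term $\log J$ is also analytic there, with modulus $O(n\log n)\le\Lambda'/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:screen}]
Put $l=8k$. The $l$ unit intervals lie in $[0,e^r]$, and their centers have spacing $\delta=e^r/(2l)\ge4$.
Let $E$ be their union, and let
\[
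V(z)=\frac1l\int_E\log|z-t|\,dt .
\]
This function is continuous on $\mathbb C$ and harmonic off $E$.

To bound $V$ from below it suffices to take $z$ real. Order the centers by their distance from $z$.
The nearest interval contributes at least $-2$ to the integral.
The $(i+1)$-st center is at distance at least $i\delta/2$, so its interval is at distance at least $i\delta/4$.
Using $l!\ge(l/e)^l$,
\[
V(z)\ge\frac1l\Big(-2+\sum_{i=1}^{l-1}\log\frac{ie^r}{8l}\Big)\ge r-\frac rl-4=:V_0 .
\]
For $|z|\le e^r$ we have $V-V_0\le r/l+5\le r/(4k)$, because $r\ge40k$.
For $|z|=e^{r+r/k}$ we have $V\ge r+r/k-1$, so $V-V_0\ge r/k$.
Consequently
\[
u-M(r+r/k)\,\frac{V-V_0}{r/k}
\]
is nonpositive on $E$ and on the outer circle, and it is subharmonic in between.
By the maximum principle it is nonpositive on the whole disc. Restricting to $|z|\le e^r$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
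Put $\Delta=c_3K^{1/4}\sqrt{\log n}\ge1$ and $\Lambda'=\Lambda n^{\rho+2}$.
Since $2^S\le\sqrt n$, we may assume $\Lambda'\le e^{n/10}$. Take $\varphi$ and $\psi_0$ from Lemma \ref{lem:analytic}.
By (\ref{eq:l1}),
\[
\int p_X|\log p_X-\varphi|\le3\Delta .
\]
For $z\in Z$, let $I_z$ be the interval of length two centered at $\frac32\sqrt n+z$.
By (P1), $p_X$ lies between $\Omega(1/K)$ and $O(1)$ on $I_z$, and it is $\Theta(1)$ on $I_0$.
Hence $\int_{I_z}|\varphi|=O(K\Delta)$ and $\int_{I_0}|\varphi|=O(\Delta)$.

For $|z|\le\sqrt n/4=e^{r_S}$ define the analytic function
\[
\psi(z)=\int_{-1/2}^{1/2}\psi_0\big(\tfrac32\sqrt n+z+y\big)\,dy .
\]
Then $|\psi|\le\Lambda'$ and $|\psi(0)|=O(\Delta)$.
On the unit intervals centered at the points of $Z$ we have $|\psi|\le B$, for some $B$ with $1\le B=O(K\Delta)$.
Lemma \ref{lem:screen} applies to $u=\max\{0,\log(|\psi|/B)\}$ at each of $r_0,\dots,r_{S-1}$, and gives
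\begin{equation}\label{eq:grow}
\log\Lambda'\ge M(r_S)\ge4^SM(r_0).
\end{equation}

Normalization prevents $\psi$ from being flat.
Let $L=e^{|\psi(0)|+2}$. By (\ref{eq:r0}), for small $c_3$,
\[
\log(2LB)=O(\Delta+\log K)\le r_0/2 .
\]
Jensen's inequality gives $\int_0^Le^{\psi}\le e\int e^\varphi\le e$.
So some $z\in[0,L]$ has $\psi(z)\le1-\log L\le\psi(0)-1$.
The Schwarz lemma, applied to $\psi-\psi(0)$, now gives
\[
\max_{|z|\le e^{r_0}}|\psi|\ge e^{r_0}/(2L).
\]
Thus $M(r_0)\ge r_0/2$.
Finally $r_0\ge2^{-S}r_S\ge2^{-S}(\log n)/3$, so (\ref{eq:grow}) yields $\log\Lambda'\ge2^S(\log n)/6$.
\end{proof}

\subsection{Proofs for the Upper Bound}

\begin{proof}[Proof of Lemma \ref{lem:peak}]
Write $y=x-t$ and $L=4we^{\sqrt K}$, so that $\eta=2L/k_0$.
Let $T_{k_0}$ be the Chebyshev polynomial, and put $R_0(y)=\pm(\eta/y)\,T_{k_0}(y/2L)$, with the sign chosen so that $R_0(0)=1$.
As $k_0$ is odd, $|T_{k_0}(u)|\le\min\{1,k_0|u|\}$ for $|u|\le1$. Also $|T_{k_0}(u)|\le|2u|^{k_0}$ for $|u|\ge1$. Hence
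\[
|R_0(y)|\le\min\{1,\eta/|y|\}\,\max\{1,|y|/L\}^{k_0}.
\]
List those of the numbers $|x_j-t|+w$ that exceed $L$ as $b_1\le\dots\le b_J$, where $J\le K$.
In this proof put $r_0=\sqrt K=\log(L/4w)$ and $r_j=\log(b_j/4w)$.
Define $z_0=0$ and, successively for $j\ge1$,
\[
z_j=\frac1{r_j}\sum_{i=0}^{j-1}k_i(r_j-r_i),\qquad k_j=\lceil2z_j\rceil .
\]
We take
\[
R(x)=R_0(y)\prod_{j=1}^J\big(1-y^2/b_j^2\big)^{k_j}.
\]

On an interval that was not listed, $|y|\le L$. All factors of the product then lie in $[0,1]$, and the claimed bound holds.
On the interval belonging to $b_j$ we have $b_j-2w\le|y|\le b_j$.
There $|1-y^2/b_i^2|$ is at most $1$ for $i>j$, at most $4w/b_j=e^{-r_j}$ for $i=j$, and at most $e^{2(r_j-r_i)}$ for $i<j$.
So
\[
|R(x)|\le\min\{1,\eta/|y|\}\,e^{(2z_j-k_j)r_j}\le\min\{1,\eta/|y|\}.
\]

To bound the degree, let $N_j=k_0+\dots+k_j$ and $\delta_j=1-r_{j-1}/r_j$. Then
\[
z_j\le z_{j-1}+\delta_jN_{j-1},\qquad N_j\le N_{j-1}+2z_j+1 .
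\]
We have $\delta_j\le\min\{1,\log(r_j/r_{j-1})\}$. Also $r_J-r_1\le\log n$, because $b_J-b_1\le\sqrt n$.
For small $c_0$ it follows that
\[
\sum_j\delta_j\le\min\Big\{K,\ 1+\log\Big(1+\frac{\log n}{\sqrt K}\Big)\Big\}\le A .
\]
Put $\theta=\sqrt{A/K}$ and $Y_j=z_j+\theta N_j+\frac12$. The two recursions give
\[
Y_j\le(1+2\theta)\big(z_j+\theta N_{j-1}+\tfrac12\big)\le(1+2\theta)(1+\delta_j/\theta)\,Y_{j-1}.
\]
Therefore $Y_J\le Y_0\,e^{2\theta K+A/\theta}=(\theta k_0+\frac12)e^{3\Phi}$, and $\deg R\le2N_J\le2Y_J/\theta\le4k_0e^{3\Phi}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:minor}]
By splitting components, we may assume that there are exactly $K$.
Let $\mu=\sum_j\alpha_j\mu_j$ and $g=\log\sum_je^{\ell_j}$, so that $\log p(v)=g(X)$. Put
\[
\beta(y)=(1+|y|)^2(1+|y|/\sqrt n)^K .
\]
This weight satisfies $\beta(y+y')\le\beta(y)\beta(y')$ and $\beta(y)\le e^{3|y|}$.

\emph{Removing the large slopes.}
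The function $g-\ell_j$ is convex. By (P3), it lies between $0$ and $\log(1/\alpha_j)+\frac12(x-x_j)^2$.
Comparing its values at $t$ and $t\pm1$ gives
\[
|g'(t)-\ell_j'|\le\log(1/\alpha_j)+(1+|t-x_j|)^2 .
\]
Consider the polynomial
\[
I(s)=\frac1s\Big(1-\prod_{i}(1-s/s_i)\Big)=\sum_{l=1}^K\frac1{s_l}\prod_{i<l}(1-s/s_i).
\]
It satisfies $I(s_j)=1/s_j$.
For $s\ge0$ and all $i,j$ we have $|1-s/s_i|\le1+|s-s_j|$, so $|I'(s)|\le K^2(1+|s-s_j|)^K$.
Let $Q$ be a polynomial with $Q'(x)=-\frac12\sqrt n\,I(x/\sqrt n)$. It has degree at most $K$, and $Q'(x_j)=\ell_j'$.
Hence $f=g-Q$ satisfies, for every $j$ and every $t\ge0$,
\begin{equation}\label{eq:slope}
|f'(t)|\le\big(\log(1/\alpha_j)+2K^2\big)\,\beta(t-x_j).
\end{equation}

\emph{Bounding $\chi$.}
For an odd $k_0\ge K$, set
\[
d=(K+2)\lceil4k_0e^{3\Phi}\rceil,\qquad w=36\sqrt d,\qquad \eta=8we^{\sqrt K}/k_0 .
\]
Since $K\le\Phi^2$, we have $1/d\le\eta\le e^{O(\Phi)}/\sqrt{k_0}$.
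So we can choose $k_0\le e^{O(\Phi)}/\epsilon^2$ such that $\eta$ is at most a sufficiently small constant multiple of $\epsilon/K^2$.
Then $d\le e^{O(\Phi)}/\epsilon^2\le n$, provided $c_0$ is small.

Let $\kappa(y)=\min\{1,\eta/|y|\}^{2K+4}$.
Splitting the integral at $|y|=1$ and using $\beta(y)=O(\max\{1,|y|\}^{K+2})$, we get $\int\kappa\beta=O(\eta)$.
For given $t$, take $R$ from Lemma \ref{lem:peak}, and use $R^{K+2}$ in the definition of $\chi(t)$.
For $|x-x_j|\le w$, its square is at most $\kappa(x-t)$.
For $|x-x_j|>w$, Chebyshev's bound on the growth of a polynomial outside an interval shows that its square is at most
\[
\kappa\big((|t-x_j|-w)_+\big)\,\big(2|x-x_j|/w\big)^{2d}.
\]
By (P2), $\chi\le\sum_j\alpha_j\chi_j$, where
\[
\chi_j(t)=\E_{\mu_j}\kappa(X-t)+4^{-d}\kappa\big((|t-x_j|-w)_+\big).
\]
Submultiplicativity of $\beta$ and (P2) give
\[
\int\chi_j(t)\beta(t-x_j)\,dt\le\E_{\mu_j}\beta(X-x_j)\int\kappa\beta+4^{-d}\beta(w)\Big(2w+\int\kappa\beta\Big)=O(\eta).
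\]
Here the last summand is $4^{-d}e^{O(\sqrt d)}=O(1/d)$.
Now apply (\ref{eq:slope}) with index $j$ to the $j$-th term, and use $\sum_j\alpha_j\log(1/\alpha_j)\le\log K$. This yields
\[
\int_0^\infty|f'(t)|\chi(t)\,dt=O(K^2\eta)\le\epsilon/3 .
\]

\emph{The minorant.}
For $x\ge0$ we have $f(x)=f(0)+\int_0^\infty f'(t)\mathbf 1_{(t,\infty)}(x)\,dt$. Using Lemma \ref{lem:ms}, define
\[
P=Q+f(0)+\int_0^\infty\big(f'(t)_+P_t^--f'(t)_-P_t^+\big)\,dt .
\]
The integral converges in the finite-dimensional space of polynomials of degree at most $2d$, because $\|P_t^\pm\|_{L^1(\mu)}\le\mu((t,\infty))+\chi(t)$.
By construction $P\le g$ on $[0,\infty)$, and $\int(g-P)\,d\mu\le\int_0^\infty|f'|\chi\le\epsilon/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:units}]
Put $L=\Lambda/\delta\ge2$, so that $\lambda=L^6$.
Let $f_1$ be the $C^1$ function that equals $f$ on $[-L,L]$ and has second derivative $-\lambda$ outside. Then
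\[
f(t)-\lambda(|t|-L)_+^2\le f_1(t)\le f(t).
\]
With $\zeta=f''+\lambda\in[\lambda/2,2\lambda]$, we can write
\[
f_1(t)=-\tfrac12\lambda t^2+\text{affine}(t)+\int_{-L}^L(t-\tau)_+\,\zeta(\tau)\,d\tau .
\]
Choose $\omega\in[L,2L]$ such that $m=\omega^{-1}\int_{-L}^L\zeta$ is an integer. Then $m\le4\lambda$.
Let $\xi$ be a standard logistic variable, so that $\E(y-\xi)_+=\sfp(y)$, $\E\xi=0$ and $\E\xi^2<4$. Put
\[
f_2(t)=\E f_1(t-\xi/\omega)=-\tfrac12\lambda t^2+\text{affine}(t)+\frac1\omega\int_{-L}^L\sfp(\omega(t-\tau))\,\zeta(\tau)\,d\tau .
\]
We have $|\E f(t-\xi/\omega)-f(t)|\le2\Lambda/\omega^2\le\delta$. Hence $f_2\le f+\delta$ and, with $\xi$ independent of $Y$,
\[
\E(f-f_2)(Y)\le\delta+\lambda\,\E(|Y-\xi/\omega|-L)_+^2=\delta+O(L^6e^{-L})=O(\delta).
\]

Cut $[-L,L]$ into $m$ intervals of $\zeta$-mass $\omega$. Each has length at most $2\omega/\lambda$.
Move the mass of each interval to its barycenter $\tau_i$.
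Since $0\le\sfp''\le\frac14$, this changes $f_2$ uniformly by at most
\[
m\cdot\frac{\omega^2}8\cdot\frac{4\omega^2}{\lambda^2}\le\frac{32}{L^2}=O(\delta).
\]
Subtracting a constant of size $O(\delta)$ gives $\hat f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $\E_p|P(X)|=O(n)$, fact (P1) gives $\int_{x_j-1}^{x_j+1}|P|=O(n)$ for some $j$.
Expanding $P$ in the Legendre polynomials of this interval shows that $P(X)=\sum_{l\le2d}e_l|v|^{2l}$ with $|e_l|\le n^{O(d)}$.

Let $\theta$ be uniform on the unit sphere, so that $\E\theta_1^{2l}\ge n^{-l}$ by Jensen's inequality.
The polynomial $H(t)=\sum_le_lt^{2l}/\E\theta_1^{2l}$ has coefficients of modulus $n^{O(d)}$, and $P(X)=\E H(\theta^\top v)$.
Apply Carath\'eodory's theorem to the moments of $\theta$ of degree at most $4d$.
It gives $n^{O(d)}$ unit vectors $u_i$ and probability weights $\sigma_i$ with
\[
P(X)=\sum_i\sigma_iH(u_i^\top v).
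\]

Let $\tilde H$ be the $C^1$ function that equals $H$ on $[-n^2,n^2]$ and is affine on each side of this interval.
For some $\Lambda_1=n^{O(d)}$ we have $|\tilde H''|\le\Lambda_1$ and $|\tilde H(t)|\le\Lambda_1(1+|t|)$. Put
\[
\Psi(v)=\sum_i\sigma_i\tilde H(u_i^\top v)-4n(\Lambda_1+1)\sum_{j=1}^n(|v_j|-n)_+^2 .
\]
For $|v|\le n^2$ we have $\Psi\le P(X)\le\log p$.
For $|v|>n^2$, the last sum is at least $|v|^2/(4n)$, so $\Psi\le-|v|^2\le\log p$.
Moreover $\Psi=P(X)$ when $|v|\le n$, and the complementary event has probability $e^{-\Omega(n^2)}$.
Since $d\le n$, the Cauchy--Schwarz inequality gives
\[
\E_p|\Psi-P(X)|\le n^{O(d)}e^{-\Omega(n^2)}\le\epsilon/3 .
\]

The function $\Psi$ is a sum of $n^{O(d)}$ functions of one projection each, whose derivatives have a common Lipschitz constant $\Lambda=n^{O(d)}$.
Complete each direction to an orthonormal basis, and attach the zero function to the new directions.
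Every projection $Y=u^\top v$ on a unit vector has $\E_pe^{|Y|}\le2e<6$.
Apply Lemma \ref{lem:units} to all these functions with one sufficiently small $\delta=n^{-O(d)}$, and let $F$ be the sum of the results.
Then $F$ has the form of the right side of (\ref{eq:grbm}), with scalar $C$ and $n^{O(d)}$ units.
It satisfies $F\le\Psi\le\log p$ and $\E_p(\Psi-F)\le\epsilon/3$.
For $q\propto e^F$ we conclude that
\[
\KL(p\|q)=\E_p(\log p-F)+\log\int e^F\le\epsilon . \qedhere
\]
\end{proof}

\subsection{Proofs for Covariance Units}

\begin{proof}[Proof of Proposition \ref{prop:cov}]
Number the components of $p_0$ so that $x_1<\dots<x_{K'}$, where $K'=|Z|$.
Consecutive points are at least $G=e^{r_0}/(16k)$ apart, and (\ref{eq:r0}) shows that $G/K\to\infty$ as $n\to\infty$, uniformly in $K$.
The functions $D_j=\ell_{j+1}-\ell_j$ are affine and increasing. Put
\[
\tilde p=e^{\ell_1}\prod_{i<K'}(1+e^{D_i})=e^{\ell_j}\prod_{i<j}(1+e^{-D_i})\prod_{i\ge j}(1+e^{D_i}),
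\]
where the second expression is valid for every $j$.
For $j=K'$ it is proportional to the visible density of a covariance RBM with $B_0=I/s_{K'}$ and $B_i=(1/s_i-1/s_{i+1})I$.
All its conditional variances lie in $[s_1,s_{K'}]$.
Expanding the product shows that $\tilde p\ge p_0$, so it suffices to prove $\int\tilde p\le2$.

If $|x-x_j|\le G/32$ and $i\ne j$, then (P3) with $|\tau|\ge G/4$ gives
\[
e^{\ell_i(x)-\ell_j(x)}\le\delta:=2Ke^{-G^2/256}<1 .
\]
In particular the zero of $D_i$ lies in $(x_i,x_{i+1})$.
These zeros are thus ordered, so at every point there is a $j$ for which all the factors in the second expression are at most $2$.
Hence $\tilde p\le2^Kp_0$ everywhere.
Where $|X-x_j|\le G/32$, monotonicity of the $D_i$ improves this to $\tilde p\le(1+\delta)^Kp_0$.
By (P2), the remaining set has $p_0$-probability $O(e^{-G/32})$. Therefore
\[
\int\tilde p\le(1+\delta)^K+O(2^Ke^{-G/32})\le2 . \qedhere
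\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:blocks}]
Let $p$ be the density from Proposition \ref{prop:cov} in dimension $n'$, with $K=\lfloor c_0\log^2n'\rfloor$.
Choose $c_4<1$ so that $2^S\ge(n')^{2c_4}$.
Put $N=n/n'$ and $\bar p=p^{\otimes N}$, which is a covariance RBM as stated.
We may assume $\KL(\bar p\|q)\le n$.
By Lemma \ref{lem:size}, $\log q$ then has rank one and size $\Lambda=\exp(O((n')^{c_4}))$.

We construct densities $\nu_1,\dots,\nu_N$ on $\R^{n'}$ in turn, each with second moment at most $2(n')^4$.
This is one sweep of the usual mean-field iteration, with a confining term.
Let $F_i(v)$ be the expectation of $\log q$ when block $i$ equals $v$, the earlier blocks follow $\nu_1,\dots,\nu_{i-1}$, and the later blocks follow $p$, all independently.
Averaging each term of $\log q$ shows that $F_i$ has rank one and size $\Lambda_1=3n^5\Lambda$. Put
\[
V(v)=16n'\Lambda_1\sum_{j=1}^{n'}(|v_j|-n')_+^2,\qquad \nu_i=e^{F_i-V}/Z_i ,
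\]
where $Z_i$ is the normalizing constant.
We have $F_i-V\le-2\Lambda_1|v|^2$ for $|v|\ge(n')^2$, while $F_i-V\ge-2\Lambda_1$ on the unit ball, whose volume is at least $(n')^{-n'}$.
These two bounds give the required second moment.
Together with $F_i\le\Lambda_1(1+|v|^2)$, they also give $|\log Z_i|\le\Lambda_1n^{O(1)}$.

So $\log\nu_i$ has rank one and size $\exp(O((n')^{c_4}))$.
This is too small for the conclusion of Theorem \ref{thm:lower} in dimension $n'$, and hence
\[
\KL(p\|\nu_i)=\Omega(\log n').
\]
Gaussian tails also give $\E_pV\le\Lambda_1e^{-\Omega((n')^2)}\le1$.

Let $\mathcal H$ denote differential entropy, and let $e_i$ be the expectation of $\log q$ under $\nu_1\otimes\dots\otimes\nu_i\otimes p^{\otimes(N-i)}$.
Then $\E_pF_i=e_{i-1}$ and $\E_{\nu_i}F_i=e_i$. Since $V\ge0$,
\[
\KL(p\|\nu_i)+\mathcal H(p)+e_{i-1}-\E_pV=\log Z_i\le e_i+\mathcal H(\nu_i).
\]
Summing over $i$ gives
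\begin{align*}
\sum_{i=1}^N\big(\KL(p\|\nu_i)-1\big)&\le\Big(e_N+\sum_i\mathcal H(\nu_i)\Big)-\big(e_0+N\mathcal H(p)\big)\\
&=-\KL(\nu_1\otimes\dots\otimes\nu_N\,\|\,q)+\KL(\bar p\,\|\,q).
\end{align*}
Hence $\KL(\bar p\|q)=\Omega(N\log n')$.
\end{proof}

\end{document}
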